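# A SHORT PROOF OF THE VISCOSITY THEOREM FOR HIERARCHICAL FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Moudafi and Maingé on viscosity approximation of hierarchical fixed points in Hilbert space. The proof tests one contraction inequality at three kinds of points and extracts one weakly convergent subsequence. The inner limit, the outer limit and the diagonal assertion all follow from this single argument. We assume that the problem is solvable and that the perturbed fixed-point sets are nonempty and have distance tending to zero from the selected solution. These sets may be unbounded, and all limits hold in norm, in any dimension.

## 1. Introduction

A fixed-point problem with many solutions can be regularized in stages, each perturbation selecting among the solutions left by the previous one. The convergence analysis is then usually carried out in stages too. The purpose of this note is to show that, for the scheme of Moudafi and Maingé [6], it is shorter to treat the stages together.

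Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Let $P,Q:C\to C$ be nonexpansive, and let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$. We write $S$ for the solution set of the problem

$$\text{find } x\in \operatorname{Fix}P\quad\text{such that }\langle x-Qx,\,w-x\rangle\ge0\quad\forall w\in\operatorname{Fix}P. \tag{1.1}$$

For $t,s\in(0,1)$, put

$$P_t=tQ+(1-t)P,\qquad P_{t,s}=sf+(1-s)P_t. \tag{1.2}$$

The mapping $P_{t,s}$ is a contraction of $C$ with constant $1-s(1-\alpha)$. Its fixed point is denoted by $x_{t,s}$.

In [6, Theorem 2.9] it is assumed that $S$ is nonempty, that the sets $\operatorname{Fix}P_t$ are nonempty and bounded, and that $S$ lies in their strong lower limit, that is,

$$\lim_{t\to0}\operatorname{dist}(z,\operatorname{Fix}P_t)=0\quad\forall z\in S. \tag{1.3}$$

The conclusion is that $x_{t,s}$ converges in norm to a point $x_t\in\operatorname{Fix}P_t$ as $s\to0$, that $x_t$ converges weakly to a point $x_\infty\in S$ as $t\to0$, and that a diagonal subnet converges to $x_\infty$ when $\dim\mathcal H<\infty$. Both limits are characterized by variational inequalities for $I-f$. The proof relies on graph convergence of maximal monotone operators, Mosco convergence, Attouch's theorem and a diagonal lemma.

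The closest later work is that of Xu [8], who obtained the iterated limit in norm. Cianciaruso, Colao, Muglia and Xu [3] showed that the unrestricted joint limit need not exist. For a more general scheme, Zeng, Wen and Yao [9] obtained norm convergence along curves with $t/s\to\infty$. We therefore claim no novelty for norm convergence or for the regime $s/t\to0$. (Our account of [3, 8, 9] rests on their abstracts and on recollection, not on the full texts.)

The contribution here is the proof. The usual direct route first establishes the viscosity theorem [2, 5, 7] for the inner limit. It then locates the weak cluster points of $x_t$ through a residual estimate, the demiclosedness principle and Minty's lemma, and repeats the strong convergence argument for the outer limit. We replace these steps by the one inequality (2.4), in which $P$, $Q$ and $f$ are evaluated at test points and never at the weakly convergent sequence. No residual estimate or separate demiclosedness principle is then needed, and the viscosity theorem becomes the special case $P=Q$. The individual devices are classical: Lemma 2.1 is Minty's lemma [4], and testing a regularized equation at solutions of the unperturbed one goes back to Browder [1, 2].

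We use without proof only Banach's contraction principle, the basic properties of metric projections, and the weak sequential compactness of bounded closed convex sets. In particular, if $K\subset C$ is nonempty, closed and convex, then the contraction $\operatorname{proj}_K\circ f$ has exactly one fixed point. By the characterization of the projection, this point is the unique solution of

$$x\in K,\qquad\langle x-f(x),\,w-x\rangle\ge0\quad\forall w\in K, \tag{1.4}$$

or equivalently of $0\in(I-f)x+N_K(x)$, where $N_K$ is the normal cone to $K$.

## 2. Convergence of the approximating net

**2.1. A joint limit for the hierarchical scheme.** We first describe the solution sets by inequalities that are affine in the unknown.

**Lemma 2.1** (Minty). *Let $T:C\to C$ be nonexpansive, let $K\subset C$ be convex, and let $x\in K$. Then*

$$\langle x-Tx,\,w-x\rangle\ge0\quad\forall w\in K\qquad\Longleftrightarrow\qquad\langle w-Tw,\,w-x\rangle\ge0\quad\forall w\in K. \tag{2.1}$$

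*Proof.* The second scalar product exceeds the first by $\|w-x\|^2-\langle Tw-Tx,w-x\rangle\ge0$, which gives the forward implication. For the converse, use the right-hand inequality at $x+\theta(w-x)$ with $\theta\in(0,1)$, divide by $\theta$, and let $\theta\to0$. □

When $K=C$, the left side of (2.1) says that $Tx=x$, as the choice $w=Tx$ shows. Hence

$$\operatorname{Fix}T=\{x\in C;\ \langle w-Tw,\,w-x\rangle\ge0\ \ \forall w\in C\}, \tag{2.2}$$

and this set is closed and convex. Taking next $T=Q$ and $K=\operatorname{Fix}P$, we get

$$S=\{x\in\operatorname{Fix}P;\ \langle w-Qw,\,w-x\rangle\ge0\ \ \forall w\in\operatorname{Fix}P\}, \tag{2.3}$$

which is closed and convex as well. We may thus define $x_\infty$ and $x_t$ as the solutions of (1.4) for $K=S$ and $K=\operatorname{Fix}P_t$, respectively, whenever these sets are nonempty.

**Proposition 2.2.** *Assume that $S\neq\varnothing$. Let $t_n,s_n\in(0,1)$ satisfy $t_n\to0$ and $s_n/t_n\to0$, and suppose that there are points $z_n\in\operatorname{Fix}P_{t_n}$ with $z_n\to x_\infty$ in norm. Then $x_{t_n,s_n}\to x_\infty$ in norm.*

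*Proof.* Write $y_n=x_{t_n,s_n}$ and $T_n=P_{t_n,s_n}$. Since $T_n$ fixes $y_n$ and has Lipschitz constant $1-s_n(1-\alpha)$, every $w\in C$ satisfies

$$\langle w-T_nw,\,w-y_n\rangle=\|w-y_n\|^2-\langle T_nw-T_ny_n,\,w-y_n\rangle\ \ge\ s_n(1-\alpha)\|w-y_n\|^2. \tag{2.4}$$

*Take $w=z_n$.* Then $w-T_nw=s_n(z_n-f(z_n))$, so

$$(1-\alpha)\|z_n-y_n\|^2\le\langle z_n-f(z_n),\,z_n-y_n\rangle. \tag{2.5}$$

By the Cauchy–Schwarz inequality, $(y_n)$ is bounded. Pass to a subsequence along which $\|z_n-y_n\|$ tends to its upper limit $\ell$ and $y_n$ converges weakly to some $y\in C$.

*Take any $w\in C$.* Since $T_nw\to Pw$ in norm, (2.4) gives $\langle w-Pw,w-y\rangle\ge0$. By (2.2), $y\in\operatorname{Fix}P$.

*Take any $w\in\operatorname{Fix}P$.* Now

$$\frac{w-T_nw}{t_n}=\frac{s_n}{t_n}\,(w-f(w))+(1-s_n)(w-Qw)\longrightarrow w-Qw \tag{2.6}$$

in norm, so (2.4), divided by $t_n$, gives $\langle w-Qw,w-y\rangle\ge0$. By (2.3), $y\in S$.

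Passing to the limit in (2.5) and using (1.4) with $K=S$, we obtain

$$(1-\alpha)\ell^2\le\langle x_\infty-f(x_\infty),\,x_\infty-y\rangle\le0 .$$

Thus $\ell=0$, and the whole sequence $(y_n)$ converges to $x_\infty$. □

The condition on $s_n/t_n$ cannot be relaxed in general; compare [3].

*Example 2.3* (the ratio of the parameters). Let $C=[0,1]\subset\mathbb R$, $P=I$, $Q\equiv0$ and $f\equiv1$. Then $S=\operatorname{Fix}P_t=\{0\}$, so all the hypotheses of [6] hold, and

$$x_{t,s}=\frac{s}{s+(1-s)t}.$$

Along sequences $t_n,s_n\to0$, this tends to $x_\infty=0$ exactly when $s_n/t_n\to0$. For $s_n=t_n$ the limit is $1/2$.

**2.2. Recovering the iterated viscosity limit.** The following statement contains [6, Theorem 2.9]. It drops the boundedness assumption and the restriction on the dimension, and it requires (1.3) at one point only.

**Theorem 2.4.** *Assume that $S\ne\varnothing$, that $\operatorname{Fix}P_t\ne\varnothing$ for every $t\in(0,1)$, and that*

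$$\lim_{t\to0}\operatorname{dist}(x_\infty,\operatorname{Fix}P_t)=0, \tag{2.7}$$

*as is the case under (1.3). Then the following hold.*

(i) *For each $t\in(0,1)$, the net $x_{t,s}$ converges in norm, as $s\to0$, to the point $x_t=\operatorname{proj}_{\operatorname{Fix}P_t}f(x_t)$, the unique solution of $0\in(I-f)x+N_{\operatorname{Fix}P_t}(x)$.*

(ii) *The net $x_t$ converges in norm, as $t\to0$, to the point $x_\infty=\operatorname{proj}_Sf(x_\infty)$, the unique solution of $0\in(I-f)x+N_S(x)$.*

(iii) *For any sequences $(t_n)$ and $(s_n)$ in $(0,1)$ tending to $0$, there are nondecreasing indices $k(m)\to\infty$ such that $x_{t_{k(m)},s_m}\to x_\infty$ in norm.*

*Proof.* The characterizations of $x_t$ and $x_\infty$, with their uniqueness, were given at (1.4).

(i) Fix $t$, and consider the scheme for the pair $(P_t,P_t)$ in place of $(P,Q)$. Every convex combination of this pair equals $P_t$. So the solution set of (1.1) is $\operatorname{Fix}P_t$, the selected solution is $x_t$, and the approximant with second parameter $s$ is $x_{t,s}$, whatever the first parameter. Given $s_n\to0$, Proposition 2.2, with first parameter $\sqrt{s_n}$ and $z_n=x_t$, yields $x_{t,s_n}\to x_t$.

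We now return to the pair $(P,Q)$. By (2.7), the points $z_n$ required in Proposition 2.2 exist for every sequence $t_n\to0$.

(ii) Given $t_n\to0$, use (i) to choose $s_n\in(0,t_n^2)$ with $\|x_{t_n,s_n}-x_{t_n}\|\le1/n$. Proposition 2.2 gives $x_{t_n,s_n}\to x_\infty$, and hence $x_{t_n}\to x_\infty$.

(iii) Let $k(m)$ be the largest $k\le m$ with $t_k^2\ge\sup_{j\ge m}s_j$, and let $k(m)=1$ if there is none. The supremum decreases to $0$, so $k(m)$ is nondecreasing and tends to infinity. For large $m$ we have $s_m/t_{k(m)}\le t_{k(m)}\to0$, and Proposition 2.2 applies. □

*Remark 2.5.* Assertion (iii) is the subnet assertion of [6, Theorem 2.9], in the form supplied by the diagonal lemma from which it is derived there. The subnet is taken from the double sequence $(x_{t_n,s_m})$. Example 2.3 shows that it cannot in general be taken among the terms with $n=m$.

*Remark 2.6.* Since $x_t\in\operatorname{Fix}P_t$, assertion (ii) implies (2.7). So, when $S$ and the sets $\operatorname{Fix}P_t$ are nonempty, condition (2.7) is necessary and sufficient for $x_t\to x_\infty$ in norm.

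**Conclusion.** The contraction inequality (2.4) accounts for all three levels of the hierarchy. At order $1$ it places the weak limit in $\operatorname{Fix}P$, at order $t$ it places that limit in $S$, and at order $s$ it gives boundedness and norm convergence to the solution selected by $f$. The three assertions of the theorem of Moudafi and Maingé then follow by choosing the parameters.
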